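# The Value of Compliance Information for Testing Composite Alternatives in Instrumental Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a randomized experiment with noncompliance, the hypothesis of no treatment effect can be tested by an intention-to-treat (ITT) comparison, which discards the treatment received. We study how many observations can be saved by keeping it. We consider the binary instrumental variable model with monotonicity and balanced assignment, and tests that are valid over the whole nonparametric null. Against one known alternative, nothing is saved. Now suppose that some test using compliance detects an arbitrary family of alternatives with $n$ units. Under an overlap condition, which always holds when noncompliance is one-sided, we show that an exact ITT test detects the family with $O(n^2)$ units. For rank tests with continuous outcomes, under a similar condition, $O(n^{3/2})$ units suffice, and Pearson's test with random cells achieves this. Both exponents are attained. For a Hölder class of unconfounded alternatives, we find the order of the minimax sample size with and without compliance data, and show that the saving is largest when the instrument is weak. Without overlap the quadratic law fails, and the worst-case exponent lies between $13/6$ and $3$.

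## 1 Introduction

A randomized encouragement to take a treatment is an instrumental variable (IV) for the treatment received. Under monotonicity and the exclusion restriction, it identifies the distributions of the two potential outcomes among compliers (Angrist et al., 1996; Abadie, 2002). These distributions coincide exactly when the outcome has the same distribution in the two randomized arms. Any two-sample test is therefore a valid test of no effect, although it never looks at who took the treatment.

Rubin (1998) argued that such ITT tests waste information. Lee, Bhattacharya, Qin and Small (2016) pursued this idea without parametric assumptions and built a binomial likelihood ratio test that uses the observed compliance. Their simulations show gains in power, especially for weak instruments. Yet they prove that their statistic is asymptotically equivalent to the Anderson–Darling statistic, which ignores compliance. This leaves the motivating question open. How much can compliance information be worth, when it is used in the best possible way?

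In this paper we answer the question in terms of sample size. Suppose that a test using compliance is valid over the nonparametric null and detects every member of a family of alternatives with $n$ units. The table gives the order of the number of units that the best ITT test needs in the worst case. Overlap refers to Assumption 2, in the forms stated in Theorems 1 and 2. It always holds under one-sided noncompliance, the setting of Rubin (1998).

| Alternatives | Test using compliance | Units needed by an ITT test |
|---|---|---|
| One known law | Any test | $n$ |
| Any family with overlap and continuous outcomes | Any rank test | $n^{3/2}$ |
| Any family with overlap | Any test | $n^2$ |
| Any family | Any test | between $n^{13/6}$ and $n^3$ |

The first row shows that compliance data add no evidence against the null once the alternative is known. Their value lies in showing where to look, and the next two rows measure that value. The upper bounds do not depend on the dimension of the outcome or on the size of the family. Polynomial savings also occur for smooth alternatives. In a Hölder class of unconfounded alternatives with complier proportion $\phi$, compliance data change the factor $\phi^{-2}$ in the nonparametric part of the sample size to $\phi^{-1}$.

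The main tool extracts, from an arbitrary test, a function of the outcome whose mean differs between the arms. Turning a test into a predictor is an idea from theoretical computer science (Yao, 1982; Vadhan, 2017). Used directly, it gives only the cubic bound. We obtain the sharp exponents by combining a path to the null that is specific to the IV model with the stability of subsample averages (Soloff et al., 2024).

Section 2 sets out the model and reviews existing tests. Section 3 constructs the score and gives the quadratic law (Theorem 1). Section 4 treats rank tests (Theorem 2) and smooth alternatives (Theorem 3). Section 5 drops the overlap condition (Theorem 4), and Section 6 concludes. All proofs are in the Supplementary Material that follows the references.

## 2 Framework and Review

### 2.1 Assumptions and Notation

For unit $i$, let $Z_i\in\{0,1\}$ be the instrument, $D_i=D_i(Z_i)\in\{0,1\}$ the treatment received, and $Y_i=Y_i(D_i)$ the outcome, which takes values in a standard Borel space $\mathcal Y$. Write $\tilde Z_i=2Z_i-1$ and $\tilde D_i=2D_i-1$.

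**Assumption 1.** The units are independent and identically distributed, and:

(a) $Z_i$ is independent of the potential treatments and outcomes, with $\mathbb P(Z_i=1)=1/2$;

(b) $D_i(1)\ge D_i(0)$;

(c) the instrument affects the outcome only through the treatment.

This assumption is in force throughout. The compliance class $S_i$ is always-taker ($at$), never-taker ($nt$) or complier ($co$), with proportions $\phi_{at},\phi_{nt},\phi_{co}$. Let $F_{at},F_{nt},F_{co}^{(0)},F_{co}^{(1)}$ be the corresponding outcome laws, and define the measures

$$
A=\phi_{at}F_{at},\qquad V=\phi_{nt}F_{nt},\qquad Q_d=\phi_{co}F^{(d)}_{co}.
$$

The law $P$ of $(Z,D,Y)$ is described by the four measures $P_{zd}=\mathbb P(Z=z,D=d,Y\in\cdot\,)$:

$$
P_{11}=\tfrac12(A+Q_1),\quad P_{01}=\tfrac12A,\quad P_{00}=\tfrac12(V+Q_0),\quad P_{10}=\tfrac12V. \tag{1}
$$

Conversely, (1) defines an IV law whenever $A,V,Q_0,Q_1$ are nonnegative and both $A+V+Q_d$ are probability measures. The pooled outcome law and the difference between the arms are

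$$
H=A+V+\tfrac12(Q_0+Q_1),\qquad \Theta=Q_1-Q_0 .
$$

We write $H(g)$ for $\int g\,dH$, and similarly for other measures. Note that $|\Theta|\le 2H$ and $\mathbb E\{\tilde Zg(Y)\}=\Theta(g)/2$.

Some results use the following condition on the alternatives. It involves a constant $\kappa\ge1$ and a measurable set $B\subset\mathcal Y$.

**Assumption 2 (overlap).** Almost surely, $\mathbb P(S\ne at\mid Y)\ge1/\kappa$ when $Y\in B$, and $\mathbb P(S\ne nt\mid Y)\ge1/\kappa$ when $Y\notin B$.

**Remark 1.** If there are no always-takers, Assumption 2 holds with $\kappa=1$ and $B=\mathcal Y$. More generally, the choice $B=\mathcal Y$ says that no outcome value identifies an always-taker with near certainty. Every single law satisfies the assumption with $\kappa=2$ and $B=\{dA/dH\le dV/dH\}$, so the real restriction is on how complicated or variable $B$ may be. The normal designs in the main power study of Lee et al. (2016) have $\kappa=2$ and $B=(-\infty,0]$.

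### 2.2 Testing for No Effect: Review of Existing Approaches

The null hypothesis is $H_0:Q_0=Q_1$, with no other restriction on (1). A possibly randomized test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every null law. We call it *exact* if this bound holds over the randomization of $Z_1,\dots,Z_n$ alone, for every fixed set of units satisfying Fisher's sharp null. Exact tests have level $\alpha$. An *ITT test* uses only the pairs $(Z_i,Y_i)$.

The tests of Abadie (2002), and the randomization tests of no effect in Imbens and Rosenbaum (2005), are ITT tests. Rubin (1998) averaged randomization $p$-values over imputed compliance classes. Forastiere et al. (2018) found by simulation that the imputation method affects both power and validity. Compliance can also be predicted from baseline covariates and used as a weight (Joffe and Brensinger, 2003; Coussens and Spiess, 2021). In the opposite direction, Moreira (2009) showed that the Anderson–Rubin test is uniformly most powerful unbiased in the Gaussian model with one instrument. We know of no earlier bound on the gain from compliance data that covers arbitrary tests and arbitrary families of alternatives.

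Fix $0<\alpha<\beta<1$ and put $\delta=\beta-\alpha$. Positive constants $c,C$ depend only on $\alpha,\beta$ unless stated otherwise.

**Definition 1.** For a family $\mathcal P$ of IV laws, $n_{\rm full}(\mathcal P)$ is the smallest sample size at which some level-$\alpha$ test has power at least $\beta$ at every $P\in\mathcal P$. The same quantity for ITT tests is $n_{\rm ITT}(\mathcal P)$.

An elementary observation shows that any gain must come from the alternative being composite.

**Proposition 1.** *For every IV law $P$ and every level-$\alpha$ test, there is a level-$\alpha$ ITT test with the same sample size and the same power at $P$.*

*Proof.* See Section A in the Supplementary Material.

## 3 The Value of Compliance Information

### 3.1 Extracting an ITT Score from an Arbitrary Test

Let $\tau$ be a test based on $n$ units. Choose $\nu=Cn$ so that $\mathbb P\{\mathrm{Poisson}(\nu)<n\}\le\delta/2$. For a finite collection $\xi$ of points $x=(z,d,y)$, let $\bar\tau(\xi)$ be the rejection probability of the following procedure. Keep each point independently with probability $1/2$. If at least $n$ points remain, apply $\tau$ to $n$ of them drawn in random order. Otherwise accept.

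Write $\nabla_x\bar\tau(\xi)=\bar\tau(\xi+x)-\bar\tau(\xi)$ for the effect of adding one point. Given a set $B$, define the *score*

$$
g_\xi(y)=\begin{cases}-\nabla_{(0,0,y)}\bar\tau(\xi), & y\in B,\\ \phantom{-}\nabla_{(1,1,y)}\bar\tau(\xi), & y\notin B.\end{cases}
$$

The map $\xi\mapsto g_\xi$ depends only on $\tau$ and $B$.

For an alternative $P$, let $Q^*$ equal $Q_1$ on $B$ and $Q_0$ off $B$. Let $P^*$ be the measure obtained from (1) by putting $Q^*$ in place of both $Q_0$ and $Q_1$. It is a nonnegative multiple of a null law. For $0\le t\le1$, let $\xi_t$ be a Poisson process with intensity

$$
\Lambda_t=2\nu\{tP+(1-t)P^*\}.
$$

Since $Q^*\le Q_0+Q_1$, the outcome marginal of $\Lambda_t$ is at most $4\nu H$.

**Proposition 2.** *Suppose that $\tau$ has level $\alpha$ and power at least $\beta$ at $P$, and that $P$ satisfies Assumption 2 with $(\kappa,B)$. Then $|g_\xi|\le1/2$, and*

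$$
\int_0^1\mathbb E\,\Theta(g_{\xi_t})\,dt\ge\frac{\delta}{2\nu},\qquad t(1-t)\,\mathbb E\,H(g_{\xi_t}^2)\le\frac{\kappa}{8\nu}\quad\text{for all }t. \tag{2}
$$

*Without Assumption 2, these statements hold for any $B$ with $\kappa=\nu$.*

*Proof.* See Section A in the Supplementary Material.

Because $\int_0^1\{t(1-t)\}^{-1/2}dt=\pi$, there is a $t\in(0,1)$ such that, with $w=\{t(1-t)\}^{1/2}$,

$$
w\,\mathbb E\,\Theta(g_{\xi_t})\ge\frac{\delta}{2\pi\nu},\qquad w^2\,\mathbb E\,H(g^2_{\xi_t})\le\frac{\kappa}{8\nu}. \tag{3}
$$

Thus a successful test, however it uses compliance, contains a random function of the outcome whose average standardized ITT contrast is at least of order $(\kappa n)^{-1/2}$.

### 3.2 The Quadratic Law

The extremal examples have $\mathcal Y=[0,1]$. Let $\psi$ be a function with values $\pm1$ and integral zero, and let $0<\varepsilon\le1/4$. We use two designs.

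- *One-sided design.* $Y$ is uniform, $\mathbb E(\tilde Z\mid Y)=\varepsilon\psi(Y)$, and $D=Z\,\mathbf 1\{\psi(Y)=1\}$.
- *Weak-instrument design.* $\phi_{co}=2\varepsilon$ and $\phi_{at}=\phi_{nt}$. In every compliance class, $Y(1)$ has density $1+\psi/2$ and $Y(0)$ has density $1-\psi/2$.

Both are IV laws that satisfy Assumption 2 with $B=[0,1]$ and $\kappa=4$.

**Theorem 1.**

(a) *Let $\mathcal P$ be any family with $n=n_{\rm full}(\mathcal P)<\infty$. Suppose that every $P\in\mathcal P$ satisfies Assumption 2 with the same $\kappa$, and with $B$ taken from a fixed list of at most $2^n$ sets. Then*

$$
n_{\rm ITT}(\mathcal P)\le C\kappa\, n^2,
$$

*and the bound is achieved by an exact ITT test.*

(b) *Let $M\ge2$, and let $\psi_j(y)=\pm1$ according as the $j$th binary digit of $y$ is one or zero. In either design, the family with $\psi\in\{\psi_1,\dots,\psi_M\}$ satisfies*

$$
n_{\rm full}\le C(\log M+\varepsilon^{-2}),\qquad n_{\rm ITT}\ge c\,\varepsilon^{-2}\log M .
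$$

*The first bound is achieved by an exact test. Taking $\log M\asymp\varepsilon^{-2}$ shows that the exponent in (a) is optimal.*

*Proof.* See Sections B and D in the Supplementary Material.

The ITT test in (a) guesses the missing information. It takes small batches of outcomes, tries every way of attaching labels $(z,d)$ to them, and tests all the resulting scores on fresh units. There are $e^{O(n)}$ scores, so the multiplicity correction costs a factor $O(n)$ in sample size. Enumerating the labelings of an unlabeled sample is a familiar device in learning theory (Hopkins et al., 2022).

In (b), the digits can be read as $M$ binary endpoints, of which an unknown one responds to treatment. Compliance data turn the product of the costs of finding and confirming it into their sum. The test chooses a score $g$ from a pilot sample and rejects when, on the remaining units,

$$
\sum_i\tilde Z_i\,g(Y_i)>\Big\{\frac1\alpha\sum_i g(Y_i)^2\Big\}^{1/2}. \tag{4}
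$$

This test is exact by Chebyshev's inequality, conditionally on the pilot. Splitting the sample to choose a statistic goes back to Cox (1975); see also Heller et al. (2009). Here the pilot uses the as-treated comparison, which can be strong when the instrument is weak.

## 4 Rank Tests and Smooth Alternatives

### 4.1 The Three-Halves Law for Rank Tests

For real outcomes, a *rank test* may use all the $(Z_i,D_i)$ but depends on the outcomes only through their order. Ties are broken by the unit index. The Kolmogorov–Smirnov and Anderson–Darling tests are rank tests. So is the binomial likelihood ratio test with knots at the order statistics.

One ITT test competes with the whole class. Use the outcomes of $k$ units to cut the line into $k+1$ cells. Among $N$ further units, let $N_I$ be the number in cell $I$. Summing over nonempty cells, put

$$
T=\sum_I\Big\{\frac1{N_I}\Big(\sum_{i:Y_i\in I}\tilde Z_i\Big)^2-1\Big\}. \tag{5}
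$$

This is Pearson's statistic, centered. Under the sharp null it has mean zero and variance at most $2(k+1)$. Hence the test that rejects when $T>\{2(k+1)/\alpha\}^{1/2}$ is exact.

**Theorem 2.**

(a) *Let $P$ have continuous $H$ and satisfy Assumption 2 with $B$ a union of at most $J$ intervals, which may depend on $P$. Suppose that some level-$\alpha$ rank test with $n$ units has power at least $\beta$ at $P$. Then the test based on (5), with*

$$
k=\lceil C_1n\rceil,\qquad N=\lceil C_2n^{3/2}\rceil,
$$

*has power at least $\beta$ at $P$. The constants $C_1,C_2$ depend only on $\alpha,\beta,\kappa,J$.*

(b) *Divide $[0,1]$ into $m$ equal blocks. For $\sigma\in\{-1,1\}^m$, let $\psi_\sigma$ equal $\sigma_j$ on the left half of block $j$ and $-\sigma_j$ on its right half. In either design of Section 3.2, an exact rank test with at most $C(m+\varepsilon^{-2})$ units has power at least $\beta$ for every $\sigma$, whereas*

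$$
n_{\rm ITT}\ge c\,\varepsilon^{-2}\sqrt m .
$$

*Taking $m\asymp\varepsilon^{-2}$ shows that no ITT test, rank-based or not, can improve the exponent in (a).*

*Proof.* See Sections C and D in the Supplementary Material.

By Remark 1, part (a) covers all continuous laws in which the sub-densities of always-takers and never-takers cross a bounded number of times.

**Remark 2.** Acharya et al. (2012) gave a two-sample test for discrete data that matches the best label-invariant test using $n^{3/2}$ observations, up to logarithms, together with a lower bound of order $n^{7/6}$. Theorem 2 is similar in spirit. It concerns ordered outcomes and a competitor with additional data, and its two exponents agree.

### 4.2 Smooth Alternatives and Weak Instruments

Let $\mathcal U(s,\rho,\phi)$ be the family of IV laws on $[0,1]$ with the following properties. The proportions are $\phi_{co}=\phi$ and $\phi_{at}=\phi_{nt}$. In every compliance class, $Y(d)$ has the same density $f_d$, with $1/2\le f_d\le3/2$. The effect $\Delta=f_1-f_0$ satisfies

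$$
|\Delta(y)-\Delta(y')|\le|y-y'|^s,\qquad \|\Delta\|_2\ge\rho .
$$

Only the alternatives are unconfounded. Tests must still be valid under every null law.

**Theorem 3.** *Let $0<s\le1$, $0<\rho\le1/(4\pi)$ and $0<\phi\le1$. For the family $\mathcal U(s,\rho,\phi)$,*

$$
n_{\rm ITT}\asymp\frac1{\phi^2\rho^{2+1/(2s)}},\qquad n_{\rm full}\asymp\frac1{\phi\,\rho^{2+1/(2s)}}+\frac1{\phi^2\rho^2},
$$

*with constants depending only on $\alpha,\beta,s$. Both orders are achieved by exact tests of the form (4).*

*Proof.* See Section E in the Supplementary Material.

The saving is a factor of order $\min\{\phi^{-1},\rho^{-1/(2s)}\}$. It is bounded for a strong instrument and grows as the instrument weakens, which is the direction reported by Lee et al. (2016). When $\phi\le\rho^{1/(2s)}$, compliance data give the parametric order $\phi^{-2}\rho^{-2}$ against a nonparametric family.

## 5 Testing Without Overlap

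When the outcome separates always-takers from never-takers in an unknown way, a second source of power appears.

**Theorem 4.**

(a) *For every family $\mathcal P$ of IV laws, $n_{\rm ITT}(\mathcal P)\le C\,n_{\rm full}(\mathcal P)^3$. The bound is achieved by an exact ITT test.*

(b) *For every integer $m\ge1$, there is a family of IV laws on $[0,1]$ with $n_{\rm full}\le Cm$ and $n_{\rm ITT}\ge cm^{13/6}$.*

*Proof.* See Sections B and F in the Supplementary Material.

The test in (b) reasons as follows. A significant first stage shows that compliers exist. Under the null, treated and untreated compliers have the same outcome law, so some cell of outcome values should contain both a treated and an untreated unit. The test rejects if no cell does, after checking that compliers could not be hiding in sparsely populated cells.

## 6 Discussion

Under overlap, compliance data can reduce a required sample size from $N$ to order $\sqrt N$, and no further. For rank tests under the conditions of Theorem 2, the limit is order $N^{2/3}$. Exact randomization tests attain both reductions. These results support Rubin's proposal. Together with Proposition 1, they also show why a comparison at one known alternative cannot reveal its value.

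Three limitations remain. We have not determined the exponent without overlap. The test in Theorem 4(b) relies on random sampling, so exact tests may still obey a quadratic law in that setting. Finally, the ITT test in Theorem 1(a) takes exponential time, and the gap between computationally feasible tests may be larger.

## References

Abadie, A. (2002). Bootstrap tests for distributional treatment effects in instrumental variable models. *J. Amer. Statist. Assoc.* 97, 284–292.

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., Pan, S. and Suresh, A. (2012). Competitive classification and closeness testing. *Conference on Learning Theory*.

Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. *J. Amer. Statist. Assoc.* 91, 444–455.

Coussens, S. and Spiess, J. (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

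Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. *Biometrika* 62, 441–444.

Forastiere, L., Mealli, F. and Miratrix, L. (2018). Posterior predictive p-values with Fisher randomization tests in noncompliance settings. *Bayesian Analysis* 13. arXiv:1511.00521.

Heller, R., Rosenbaum, P. R. and Small, D. S. (2009). Split samples and design sensitivity in observational studies. *J. Amer. Statist. Assoc.* 104, 1090–1101.

Hopkins, M., Kane, D. M., Lovett, S. and Mahajan, G. (2022). Realizable learning is all you need. *Conference on Learning Theory*.

Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. *J. Roy. Statist. Soc. A* 168, 109–126.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Joffe, M. M. and Brensinger, C. (2003). Weighting in instrumental variables and G-estimation. *Statistics in Medicine* 22, 1285–1303.

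Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, K., Bhattacharya, B. B., Qin, J. and Small, D. S. (2016). A nonparametric likelihood approach for inference in instrumental variable models. arXiv:1605.03868.

Moreira, M. J. (2009). Tests with correct size when instruments can be arbitrarily weak. *J. Econometrics* 152, 131–140.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory* 54, 4750–4755.

Rubin, D. B. (1998). More powerful randomization-based p-values in double-blind trials with non-compliance. *Statistics in Medicine* 17, 371–385.

Soloff, J. A., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* 25.

Vadhan, S. (2017). On learning vs. refutation. *Conference on Learning Theory*.

Yao, A. C. (1982). Theory and applications of trapdoor functions. *Symposium on Foundations of Computer Science*.

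# Supplementary Material

"With high probability" means that the failure probability can be made smaller than any prescribed number by enlarging the constants in the construction.

## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Let $a,v,q_0,q_1$ be finite nonnegative densities of $A,V,Q_0,Q_1$ with respect to $H$. Under $P$, the probabilities $p_z(y)=\mathbb P(D=1\mid Y=y,Z=z)$ are

$$
p_1=\frac{a+q_1}{a+v+q_1},\qquad p_0=\frac{a}{a+v+q_0},
$$

where $0/0$ is read as zero. If $a+v>0$, then $p_0\le a/(a+v)\le p_1$. Otherwise $p_0=0$. So $p_0\le p_1$ everywhere.

Draw independent uniform variables $U_i$, put $D_i'(z)=\mathbf 1\{U_i\le p_z(Y_i)\}$, and apply the given test to the triples $(Z_i,D_i'(Z_i),Y_i)$. This is an ITT test. Under $P$ the triples have law $P$. Under a null law, $(Y_i,D_i'(0),D_i'(1))$ is independent of $Z_i$ and $D_i'(0)\le D_i'(1)$, so the triples have a null law. ∎

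### A.2 Proof of Proposition 2

An added point is discarded with probability $1/2$, so $|\nabla_x\bar\tau|\le1/2$.

**The first inequality.** The retained points of $\xi_t$ form a Poisson process with intensity $\Lambda_t/2$. Given their number, they are independent with law proportional to $\Lambda_t$. Hence $\mathbb E\bar\tau(\xi_0)\le\alpha$ and $\mathbb E\bar\tau(\xi_1)\ge\beta-\delta/2$.

Write $|\Lambda_t|$ for the total mass. The series

$$
\mathbb E\bar\tau(\xi_t)=e^{-|\Lambda_t|}\sum_{r\ge0}\frac1{r!}\int\bar\tau(\{x_1,\dots,x_r\})\,d\Lambda_t^{\otimes r}
$$

can be differentiated term by term, since $\bar\tau$ is bounded and the measures are finite. This gives

$$
\frac{d}{dt}\mathbb E\bar\tau(\xi_t)=2\nu\int\mathbb E\,\nabla_x\bar\tau(\xi_t)\,(P-P^*)(dx).
$$

By (1), $P-P^*$ equals $-\Theta/2$ on $B$ in cell $(0,0)$, equals $\Theta/2$ off $B$ in cell $(1,1)$, and vanishes elsewhere. The derivative is therefore $\nu\,\mathbb E\Theta(g_{\xi_t})$. Integrating over $t$ proves the first inequality in (2).

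**The second inequality.** Fix $\xi$. Let $\eta_x=\pm1$ indicate whether $x\in\xi$ is retained, and let $F(\eta)\in[0,1]$ be the rejection probability given these signs. Then $\bar\tau(\xi)-\bar\tau(\xi-x)=\mathbb E\{\eta_xF(\eta)\}$. The signs are orthonormal and have mean zero, so Bessel's inequality gives

$$
\sum_{x\in\xi}\{\bar\tau(\xi)-\bar\tau(\xi-x)\}^2\le\operatorname{Var}F(\eta)\le\tfrac14 .
$$

The Mecke equation states that $\mathbb E\sum_{x\in\xi}G(x,\xi-x)=\int\mathbb EG(x,\xi)\,\Lambda(dx)$ for a Poisson process $\xi$ with intensity $\Lambda$ and any measurable $G\ge0$ (Last and Penrose, 2017, Chapter 4). Therefore

$$
\int\mathbb E\{\nabla_x\bar\tau(\xi_t)\}^2\,\Lambda_t(dx)\le\tfrac14 . \tag{6}
$$

On $B$, the intensity in cell $(0,0)$ is

$$
\nu\{V+tQ_0+(1-t)Q_1\}\ge2\nu t(1-t)\{V+\tfrac12(Q_0+Q_1)\}\ge2\nu t(1-t)H/\kappa ,
$$

where the last step is Assumption 2. In the same way, the intensity in cell $(1,1)$ is at least $2\nu t(1-t)H/\kappa$ off $B$. Restricting (6) to these two parts proves the second inequality.

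Assumption 2 was used only in this last step. Without it, $|g_\xi|\le1/2$ gives $t(1-t)H(g_\xi^2)\le1/16$, so (2) holds with $\kappa=\nu$. ∎

## B Proofs of Theorems 1(a) and 4(a)

Let $\tau$ attain $n=n_{\rm full}(\mathcal P)$. We use only (3), which always holds with $\kappa=\nu$. We may therefore assume $\kappa\le\nu$. Theorem 4(a) is the case $\kappa=\nu$ and $B=\mathcal Y$.

**A good score occurs with probability at least $\gamma$.** Put $\gamma=\delta^2/(240\kappa\nu)$. Fix $P\in\mathcal P$, and call a function $f$ *good* if $|f|\le1/2$ and

$$
W(f):=\Theta(f)-2H(f^2)\ge\gamma .
$$

Take $t,w$ from (3). Let $\lambda$ be the power of $1/2$ with $\delta/(4\kappa)<\lambda/w\le\delta/(2\kappa)$, and put $f=\lambda g_{\xi_t}$. Then

$$
\mathbb EW(f)\ge\frac{\lambda}{w\nu}\Big(\frac\delta{2\pi}-\frac{\lambda\kappa}{4w}\Big)\ge\frac{\delta^2}{4\kappa\nu}\Big(\frac1{2\pi}-\frac18\Big)\ge2\gamma .
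$$

Also $W(f)\le2\sup|f|\le\lambda\le1$. It follows that $\lambda\ge\gamma$ and that $f$ is good with probability at least $\gamma$.

**A list of scores built from outcomes alone.** Since $\gamma\ge c/n^2$, there is an integer $L\le Cn$ with $\mathbb P\{\mathrm{Poisson}(4\nu)>L\}\le\gamma/2$. Set aside $R=\lceil C/\gamma\rceil$ batches of $L$ units. In each batch, form all $5^L$ collections $\xi$ obtained by discarding each outcome or giving it one of the four labels $(z,d)$.

Let $\mathcal G$ list the functions $\lambda g_\xi$ over all batches, all these $\xi$, all sets $B$ in the fixed list, and all powers $\lambda\in[\gamma,1]$ of $1/2$. The construction does not depend on $P$, and $\log|\mathcal G|\le Cn$.

The outcome marginal of $\Lambda_t$ is at most $4\nu H$. So $\xi_t$ can be generated by independently discarding or labeling a $\mathrm{Poisson}(4\nu)$ number of draws from $H$. Using the outcomes of a batch as the first $L$ draws, we see that $\xi_t$ is one of its $5^L$ collections except with probability $\gamma/2$. Each batch thus supplies a good function with probability at least $\gamma/2$. The batches are independent, so $\mathcal G$ contains a good function with high probability.

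**The test.** On $N$ further units compute

$$
T(f)=\sum_{i=1}^N\{\tilde Z_if(Y_i)-f(Y_i)^2/2\},
$$

and reject if $T(f)\ge\log(|\mathcal G|/\alpha)$ for some $f\in\mathcal G$. Under the sharp null all outcomes are fixed, and $\mathbb Ee^{T(f)}\le1$ because $\cosh x\le e^{x^2/2}$. Markov's inequality and a union bound show that the test is exact.

Under $P$, condition on the batches and take a good $f\in\mathcal G$. Then

$$
\mu:=\mathbb ET(f)=\tfrac N2\{\Theta(f)-H(f^2)\}\ge\tfrac N2\{\gamma+H(f^2)\},\qquad \operatorname{Var}T(f)\le2NH(f^2)\le4\mu .
$$

For $N=\lceil Cn/\gamma\rceil$ with $C$ large, $\mu$ is at least twice the threshold. The test then fails to reject with probability at most $16/\mu$, which can be made as small as we wish. It uses $RL+N\le C\kappa n^2$ units. ∎

## C Proof of Theorem 2(a)

Constants in this section may depend on $\kappa$ and $J$. After applying the distribution function of $H$ to the outcomes, we may assume that $H$ is uniform on $[0,1]$. For a finite set $F$ of cut points with cells $I$, put

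$$
\chi(F)=\sum_I\frac{\Theta(I)^2}{H(I)} .
$$

This is the squared $L^2$ norm of the projection of $d\Theta/dH$ on functions that are constant on cells. It therefore increases with $F$. As $|\Theta|\le2H$, a new cut point increases $\chi$ by at most four times the length of the cell that it splits. Hence, if $\zeta$ is a Poisson process of rate $\ell$ and $F,y$ are fixed,

$$
\mathbb E\{\chi(\zeta\cup F\cup\{y\})-\chi(\zeta\cup F)\}\le8/\ell . \tag{7}
$$

**Step 1: a bound in expectation.** Let $F_0$ be the set of endpoints of the intervals of $B$. Let $\zeta$ have rate $\ell=4\nu$, coupled so that it contains the outcomes of the process $\xi_t$ in (3). Since $\tau$ is a rank test, $g_{\xi_t}$ is constant on the interior of each cell of $\zeta\cup F_0$. The Cauchy–Schwarz inequality and (3) give

$$
\Big(\frac\delta{2\pi\nu}\Big)^2\le\frac\kappa{8\nu}\,\mathbb E\chi(\zeta\cup F_0).
$$

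Thus $X=\chi(\zeta\cup F_0)$ satisfies $\mathbb EX\ge c/n$.

**Step 2: a bound with positive probability.** We claim that there are a constant $c_1>0$ and a fixed set $F$ of at most $2J+2$ points such that

$$
\mathbb P\{\chi(\zeta\cup F)\ge c_1/n\}\ge c_1 . \tag{8}
$$

If some interval has $\Theta(I)^2/H(I)>1/n$, let $F$ consist of its endpoints.

Otherwise every term of $X$ is at most $1/n$, and we take $F=F_0$. Reveal the cells from left to right. The right endpoint $r$ of each cell is a stopping time for $\zeta$. Given the past, the expected sum of the later terms is at most the value of $\mathbb E\chi(\zeta\cup F_0\cup\{y\})$ at $y=r$. By (7), this is at most $\mathbb EX+8/\ell$. Therefore

$$
\mathbb EX^2\le\frac{\mathbb EX}n+2\,\mathbb EX\Big(\mathbb EX+\frac8\ell\Big)\le C(\mathbb EX)^2 ,
$$

and the Paley–Zygmund inequality gives (8).

**Step 3: a bound with high probability.** Let $\zeta_L$ be the union of $L\ge4$ independent copies of $\zeta$. By monotonicity, $\chi(\zeta_L\cup F)\ge c_1/n$ except with probability $(1-c_1)^L$. By (7), removing $F$ lowers $\chi$ by at most $8|F|/(L\ell)$ in expectation. Any $k\ge2L\ell$ independent uniform points can be coupled to contain $\zeta_L$ except with probability $1/(L\ell)$.

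Fix $L$ large, and choose $C_1$ so that $k\ge2L\ell$. With high probability, the cut points used in (5) then have $\chi\ge c_1/(2n)$.

**Step 4: power.** A given cell is shorter than $L/N$ with probability at most $kL/N$. Such cells have expected total length at most $k(k+1)L^2/N^2$. For large $C_2$, they therefore contribute at most $c_1/(4n)$ to $\chi$, with high probability.

Given the cut points, every other cell has $\mathbb P\{N_I<NH(I)/2\}\le4/L$. By Markov's inequality, with probability at least $1-8/L$, those with $N_I\ge NH(I)/2$ carry at least half of the remaining part of $\chi$, hence at least $c_1/(8n)$. These cells have $N_I-1\ge NH(I)/4$.

Now condition on the cut points and on the cell of each unit. The $\tilde Z_i$ are independent, with mean $b_I=\Theta(I)/\{2H(I)\}$ in cell $I$. The summand of (5) is $N_I^{-1}\sum_{i\ne j}\tilde Z_i\tilde Z_j$, with $i,j$ in cell $I$. It has mean $(N_I-1)b_I^2$ and variance at most $2+4(N_I-1)b_I^2$. On the events above, $T$ therefore has conditional mean

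$$
\mu\ge\frac{c_1N}{128n}\ge\frac{c_1C_2}{128}\sqrt n
$$

and conditional variance at most $2(k+1)+4\mu$. The threshold is of order $\sqrt n$ and does not depend on $C_2$. Chebyshev's inequality completes the proof for large $C_2$. ∎

## D Proofs of Theorems 1(b) and 2(b)

### D.1 A lower bound for ITT tests

We use the standard second-moment method (Ingster and Suslina, 2003; Paninski, 2008). Inner products and norms are those of $L^2[0,1]$.

**Lemma 1.** *Suppose that under each $P\in\mathcal P$ the outcome is uniform on $[0,1]$ and $\mathbb E(\tilde Z\mid Y)=b_P(Y)$. Let $b,b'$ correspond to independent draws from a finitely supported prior on $\mathcal P$. If $N\ge n_{\rm ITT}(\mathcal P)$, then*

$$
\mathbb E\exp(N\langle b,b'\rangle)\ge1+4\delta^2 .
$$

*Proof.* Relative to a null law with uniform outcomes, the averaged likelihood ratio of the ITT data is $\mathcal L=\mathbb E_b\prod_i\{1+\tilde Z_ib(Y_i)\}$. Its second moment under that null is $\mathbb E(1+\langle b,b'\rangle)^N\le\mathbb E\exp(N\langle b,b'\rangle)$. Finally, $\delta\le\frac12\mathbb E|\mathcal L-1|\le\frac12(\mathbb E\mathcal L^2-1)^{1/2}$. ∎

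### D.2 The two designs

The one-sided design has the form (1) with densities $a=0$ and

$$
v=(1-\varepsilon)\mathbf 1_{\psi=-1},\qquad q_1=(1+\varepsilon)\mathbf 1_{\psi=1},\qquad q_0=(1-\varepsilon)\mathbf 1_{\psi=1}+2\varepsilon\mathbf 1_{\psi=-1}.
$$

In the weak-instrument design, $\mathbb P(S=at\mid Y)\le3/4$. In both designs $Y$ is uniform, and

$$
\mathbb E(\tilde Z\mid Y)=\varepsilon\psi(Y),\qquad \mathbb E(\tilde D\mid Y)=\lambda_0+\lambda_1\psi(Y).
$$

Here $(\lambda_0,\lambda_1)$ equals $(\frac{\varepsilon-1}2,\frac{1+\varepsilon}2)$ in the first design and $(0,\frac12)$ in the second.

Suppose that a pilot yields a score with $|g|\le1$ and $\langle g,\psi\rangle\ge1/4$. On $N$ further units, the left side of (4) has mean at least $N\varepsilon/4$ and variance at most $N$. The right side is at most $(N/\alpha)^{1/2}$. So $N=\lceil C\varepsilon^{-2}\rceil$ units suffice. It remains to construct the pilots and to apply Lemma 1.

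### D.3 Proof of Theorem 1(b)

The $\psi_j$ are orthonormal and have mean zero. If $\psi=\psi_j$, then $\mathbb E\{\tilde D\psi_l(Y)\}=\lambda_1\mathbf 1\{l=j\}$. Let $g$ be the $\psi_l$ that maximizes $\sum_i\tilde D_i\psi_l(Y_i)$ on a pilot of $\lceil C\log M\rceil$ units. By Hoeffding's inequality and a union bound, $g=\psi$ with high probability.

With the uniform prior on $j$, Lemma 1 gives $(e^{N\varepsilon^2}-1)/M\ge4\delta^2$. Hence $N\varepsilon^2\ge\log(1+4\delta^2M)\ge c\log M$. ∎

### D.4 Proof of Theorem 2(b)

Take a pilot of $r=\lceil Cm\rceil$ units. Let $g(y)=\tilde D_i$, where $i$ is the pilot unit with the largest outcome not exceeding $y$, and let $g(y)=0$ if there is none. With this score, (4) is a rank test.

Let $G$ be the total length of the pilot spacings that contain one of the points $j/(2m)$, $0\le j<2m$. Then $\mathbb EG\le4m/r$, and $\psi$ is constant on every other spacing. Given the pilot outcomes, $\langle g,\psi\rangle$ has mean at least

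$$
\lambda_1(1-2G)-|\lambda_0|G\ge\tfrac12-3G ,
$$

where we used $\int\psi=0$. Its variance is at most the sum of the squared spacings, whose expectation is at most $2/r$. Thus $\langle g,\psi\rangle\ge1/4$ with high probability.

With the uniform prior on $\sigma$, we have $\langle b,b'\rangle=\varepsilon^2m^{-1}\sum_j\sigma_j\sigma_j'$. Lemma 1 gives $\exp\{N^2\varepsilon^4/(2m)\}\ge1+4\delta^2$, so $N\ge c\,\varepsilon^{-2}\sqrt m$. ∎

## E Proof of Theorem 3

**Upper bounds.** Use $k=\lceil(2/\rho)^{1/s}\rceil$ equal bins, and let $\Pi$ denote averaging within bins. The Hölder condition gives $\|\Delta-\Pi\Delta\|_2\le\rho/2$, so $r=\|\Pi\Delta\|_2\ge\rho/2$. From a pilot of $n$ units, form

$$
g(y)=\frac kn\sum_{i=1}^nW_i\,\mathbf 1\{y\text{ and }Y_i\text{ lie in the same bin}\}.
$$

Here $W_i=\tilde D_i$ for the test that uses compliance, and $W_i=\tilde Z_i$ for the ITT test. In both cases $\mathbb E\{Wf(Y)\}=\omega\langle f,\Delta\rangle/2$, with $\omega=1$ and $\omega=\phi$ respectively. Consequently

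$$
\mathbb E\langle g,\Delta\rangle=\frac{\omega r^2}2,\qquad \operatorname{Var}\langle g,\Delta\rangle\le\frac{3r^2}{2n},\qquad \mathbb E\|g\|_2^2\le\omega^2r^2+\frac kn .
$$

Apply (4) to $n$ further units. Given $g$, the left side has mean $n\phi\langle g,\Delta\rangle/2$. Its variance and $\mathbb E\sum_i g(Y_i)^2$ are both at most $\frac32n\|g\|_2^2$. By the inequalities of Chebyshev and Markov, the test has power at least $\beta$ once

$$
n\omega^2r^2\ge C\qquad\text{and}\qquad n\phi\omega r^2\ge C(n\omega^2r^2+k)^{1/2}.
$$

As $\omega\ge\phi$, it suffices that $n\ge C'\{\phi^{-2}\rho^{-2}+\sqrt k/(\phi\omega\rho^2)\}$. This gives both upper bounds.

**A prior.** Now let $k=\lfloor(4\pi\rho)^{-1/s}\rfloor$. For $\sigma\in[-1,1]^k$, put $u_\sigma(y)=\sigma_j\sin(2\pi ky)$ on the $j$th of $k$ equal blocks. Draw $\sigma$ uniformly from $\{-1,1\}^k$, and set $f_1=1+\rho u_\sigma$ and $f_0=1-\rho u_\sigma$.

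We have $\|\Delta\|_2=\sqrt2\rho$ and $|\Delta(y)-\Delta(y')|\le4\pi\rho\min(1,k|y-y'|)\le|y-y'|^s$, so these laws lie in $\mathcal U(s,\rho,\phi)$. The outcome is uniform, $\Theta$ has density $2\phi\rho u_\sigma$, and Assumption 2 holds with $\kappa=4$ and $B=[0,1]$.

**Lower bound for ITT tests.** Lemma 1 with $b=\phi\rho u_\sigma$ gives $\exp\{N^2\phi^4\rho^4/(8k)\}\ge1+4\delta^2$. Hence $N\ge c\sqrt k/(\phi\rho)^2$.

**Lower bound for all tests.** Let $\tau$ attain $n=n_{\rm full}$. Average (2) over $\sigma$ before choosing $t$. Then (3) holds for a single $t$, with expectations taken jointly over $\sigma$ and $\xi_t$.

Put $\bar\sigma=\mathbb E(\sigma\mid\xi_t)$. The map $\xi\mapsto g_\xi$ does not depend on $\sigma$, so $\mathbb E\Theta(g_{\xi_t})=2\phi\rho\,\mathbb E\langle u_{\bar\sigma},g_{\xi_t}\rangle$. By (3) and the Cauchy–Schwarz inequality,

$$
\frac{\phi^2\rho^2}k\sum_{j=1}^k\mathbb E\bar\sigma_j^2\ge\frac cn . \tag{9}
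$$

In cell $(z,d)$, the intensity of $\xi_t$ has density $2\nu m_{zd}(1+r_{zd}\rho u_\sigma)$, for constants with $m_{zd}\ge0$, $\sum m_{zd}=1$ and $|r_{zd}|\le1$. The pairs formed by $\sigma_j$ and the points in block $j$ are therefore independent over $j$.

Let $p_\pm$ be the densities of the two laws of the points in block $j$, and let $\lambda_\pm$ be their intensity densities. The Hellinger affinity of the two Poisson processes is $\exp\{-\frac12\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\}$. Hence

$$
\mathbb E\bar\sigma_j^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\int(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2\le\frac{Cn\rho^2}k .
$$

Substituting this in (9) gives $n\ge c\sqrt k/(\phi\rho^2)$. Substituting $\bar\sigma_j^2\le1$ gives $n\ge c/(\phi\rho)^2$. Since $k\asymp\rho^{-1/s}$, the theorem follows. ∎

## F Proof of Theorem 4(b)

**The family.** Put $M=2^m$, $\varepsilon=m^{-1/2}$, $k=\lceil m^{4/3}\rceil$ and $K=4k\le8m^{4/3}$. Let $X_j(y)\in\{1,\dots,K\}$ be one plus the $j$th base-$K$ digit of $y$. For signs $\sigma_1,\dots,\sigma_{2k}$ with $\sigma_1=\dots=\sigma_k=1$, put $\psi_\sigma(x)=(-1)^x\sigma_{\lceil x/2\rceil}$.

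Under the alternative $(j,\sigma)$, where $j\le M$, the outcome is uniform. Writing $X_j=X_j(Y)$, we set

$$
\tilde D=\psi_\sigma(X_j),\qquad \mathbb E(\tilde Z\mid Y)=b(Y)=\varepsilon\,\psi_\sigma(X_j)\mathbf 1\{X_j>2k\}.
$$

This law has the form (1). Where $\psi_\sigma=1$, take $a=1-|b|$ and $q_1=2|b|$. Where $\psi_\sigma=-1$, take $v=1-|b|$ and $q_0=2|b|$. The other densities vanish, and $\phi_{co}=\varepsilon/2$.

**ITT tests.** Use the uniform prior. Distinct digits are independent, so $\langle b,b'\rangle=0$ if $j\ne j'$. If $j=j'$, then $\langle b,b'\rangle=\varepsilon^2(2k)^{-1}\sum_{i>k}\sigma_i\sigma_i'$. Lemma 1 gives

$$
\exp\{N^2\varepsilon^4/(8k)\}\ge1+4\delta^2M ,
$$

so $N\ge c\,\varepsilon^{-2}\sqrt{km}\ge cm^{13/6}$.

**A test that uses compliance.** The mean of $\tilde D(-1)^{X_l}\mathbf 1\{X_l\le2k\}$ is $1/2$ for $l=j$ and zero otherwise. As in Section D.3, a pilot of $\lceil Cm\rceil$ units gives an index $\hat\jmath$ that equals $j$ with high probability.

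Let $n=Lm$, where $L\ge16$ is a large integer constant. Take a $\mathrm{Poisson}(n)$ number of further units, and accept if this number exceeds $2n$. This truncation cannot raise the size and lowers the power by at most $1/n$, so we ignore it below. Let $N_x$ count these units with $X_{\hat\jmath}=x$. Reject if all three of the following hold:

1. $\sum_i\tilde Z_i\tilde D_i\ge n\varepsilon/4$.
2. $U:=\sum_x\{(N_x-n/K)^2-N_x\}\le n^2m/(2K^2)$.
3. No value $x$ is shared by a treated and an untreated unit.

Condition on the pilot. Let $h_x=\mathbb P(X_{\hat\jmath}=x)$ and $e_x=h_x-1/K$, and let $\|\cdot\|$ be the Euclidean norm. The sum in condition 1 has mean $n\phi_{co}$ and variance $n$. The $N_x$ are independent Poisson variables, so

$$
\mathbb EU=n^2\|e\|^2,\qquad \operatorname{Var}U=\sum_x(2n^2h_x^2+4n^3h_xe_x^2)\le2n^2\|h\|^2+4n^3\|h\|\,\|e\|^2 .
$$

**Power.** Suppose that $\hat\jmath=j$. Condition 3 always holds. Condition 1 holds with high probability because $n\varepsilon^2=L$. For condition 2, we have $e=0$, and the threshold is $nm/(2K)^{3/2}\ge L/64$ standard deviations of $U$. So the test rejects with high probability.

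**Level.** Take any null law, and let $q_x=\mathbb P(S=co,X_{\hat\jmath}=x)\le h_x$. We show that one of the three conditions fails with high probability. If $\phi_{co}<\varepsilon/8$, this is condition 1.

Suppose next that $\|e\|^2\ge m/K^2$. Since $\|h\|\le K^{-1/2}+\|e\|$,

$$
r:=\frac{\|h\|}{n\|e\|^2}\le\frac{K^{3/2}}{nm}+\frac K{n\sqrt m}\le\frac{31}L .
$$

We have $\operatorname{Var}U\le(2r^2+4r)(\mathbb EU)^2$, and the threshold is at most $\mathbb EU/2$. So condition 2 fails with high probability.

In the remaining case, $\sum_xq_x\ge\varepsilon/8$ and $\|e\|^2<m/K^2$. Call $x$ *light* if $h_x<1/(2K)$. There are at most $4m$ light values.

The numbers of treated and untreated units at $x$ are independent Poisson variables. Write their means as $u\le w$. Under the null, $u\ge nq_x/2$ and $w\ge nh_x/2$. The probability that at least one of the two counts is zero is

$$
1-(1-e^{-u})(1-e^{-w})\le\exp\{-u\min(1,w)/6\}.
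$$

For $u\le2$, this follows from $1-e^{-u}\ge u/3$ and $1-e^{-w}\ge\min(1,w)/2$. For $u>2$, the left side is at most $2e^{-u}\le e^{-u/2}$. Hence condition 3 holds with probability at most $e^{-\Sigma/24}$, where

$$
\Sigma=\sum_xnq_x\min(1,nh_x).
$$

At least one of the following three groups of values carries complier mass $\varepsilon/24$ or more.

- If the values that are not light do so, then $\Sigma\ge(n\varepsilon/24)\min\{1,n/(2K)\}\ge L/24$.
- If the light values with $nq_x\ge1$ do so, then $\Sigma\ge n\varepsilon/24\ge L/24$.
- If the light values with $nq_x<1$ do so, then each contributes at least $(nq_x)^2$. The Cauchy–Schwarz inequality gives $\Sigma\ge(n\varepsilon/24)^2/(4m)=(L/48)^2$.

So condition 3 fails with high probability. All these bounds are uniform over null laws and pilots. For $L$ large enough, the test therefore has level $\alpha$ and power at least $\beta$, and it uses at most $Cm$ units. ∎
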